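# Interval Structure of Optimal Scalar Codes for Individual Sequences with Gaussian Side Information at the Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study scalar source codes for an individual sequence with values in $[0,A]$, under squared error, when the decoder also observes the sequence in additive Gaussian noise of unit variance. Efficient schemes for this Wyner-Ziv problem search over encoders whose cells are intervals, although optimal cells need not be intervals. We determine how far from intervals they can be.

In the first part, we prove that for $A\le 1/2$ every optimal encoder has interval cells. This holds for every sequence and every number of cells, at fixed or variable rate, and it fails for $A\ge2$. For general $A$ and a sequence of length at most $n$, any two cells of an optimal encoder alternate at most $O(1+A\min\{A,\sqrt{\log n}\})$ times, whatever the size of the alphabet. In the second part, we show that this order is attained whenever $n\ge\max\{2,A^2\}$, already at a fixed rate of one bit.

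Finally, for fixed $A$ and a fixed number of cells, we obtain a globally optimal design algorithm, and a zero-delay fixed-rate scheme that competes with all scalar codes on a given finite alphabet. Their complexity is polynomial in the alphabet size, where a one-dimensional integral counts as one operation.

## 1 Introduction

An encoder observes an individual sequence $x_1,\ldots,x_n$ of numbers in $[0,A]$ and maps each of them to one of $M$ indices. The decoder receives the index without error. It also receives $y_i=x_i+N_i$, where the $N_i$ are independent standard normal variables, and it must reproduce $x_i$ at once with small squared error. This is a scalar version of the Wyner-Ziv (WZ) problem [1]. The letters that share an index form a *cell*, and designing the code amounts to choosing the cells.

Linder and Lugosi [2] and Weissman and Merhav [3] constructed on-line schemes that perform asymptotically as well as the best code in a reference set, on every sequence. Reani and Merhav [4] extended such schemes to side information produced by a discrete memoryless channel, at fixed and variable rate. György and Neu [5] later reduced the fixed-rate redundancy to $O(\sqrt{\log n/n})$ for finite reference sets.

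The number of encoders is exponential in the alphabet size. The efficient algorithms of [4] therefore use either a short list of encoders or the encoders whose cells are intervals. The off-line design algorithm of Muresan and Effros [6] imposes a similar convexity constraint. Without side information, interval cells lose nothing under squared error. With side information they can be suboptimal, as shown by Effros and Muresan [7], and this is the obstacle to optimal design singled out in [4] and [8]. We know of no earlier bound on the number of intervals in an optimal WZ cell that is independent of the source and its alphabet.

We ask when the restriction to intervals is harmless, and how many intervals are needed when it is not. Our setting differs from that of [4] in that the side information is Gaussian and the reproduction is real-valued.

In the first part of the paper, we show that the restriction loses nothing if $A\le1/2$, for any sequence and any $M$. For general $A$, we bound the number of times that two cells of an optimal encoder alternate along the line by a constant times

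$$1+A\min\{A,\sqrt{\log n}\}.$$

In the second part, we construct sequences that attain this order for all $n\ge\max\{2,A^2\}$. The usual picture of binning, in which an index is reused every few noise standard deviations, suggests about $A$ alternations. The worst case for long sequences is instead of order $A^2$.

The classical argument for interval cells, based on the nearest-neighbor and centroid conditions, does not extend to this problem. For three equally frequent letters $0,A/2,A$, the cells $\{0,A\}$ and $\{A/2\}$ satisfy both conditions, however small $A$ is. We use stronger consequences of global optimality, which compare the spread of each cell with the distance between two decoding functions.

Several tools are borrowed. Zeros of Gaussian convolutions were counted by complex analysis by Dytso et al. [9], for capacity-achieving inputs, and by Polyanskiy and Wu [10], for maximum likelihood mixtures. Gaussian mixtures with order $A^2$ modes appear in [10] and in Kashyap and Krishnapur [11], and our use of a fine lattice follows the latter. Here the oscillation must be produced by a globally optimal partition. The single-letter move in Lemma 4 is that of Hartigan's clustering method (see [12]).

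Section 2 defines the codes and derives two properties of optimal ones. Section 3 treats weak side information. Sections 4 and 5 give the general upper and lower bounds. Section 6 presents the algorithms.

## 2 Definition of the Problem

Throughout, $N$ is standard normal with density $\varphi$, and $f_x(y)=\varphi(y-x)$. Noise of variance $\sigma^2$ is covered by replacing $A$ with $A/\sigma$. Logarithms are natural unless a base is shown. The symbols $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 2.1 Definition of the reference set of source codes

A *source* is a finite set of letters in $[0,A]$ with positive weights $p(x)$. For an individual sequence, the letters are the values that occur, and $p(x)$ is the number of occurrences of $x$.

A code consists of an encoder $Q$, which maps letters to $\{1,\ldots,M\}$, and measurable decoding functions $d_1,\ldots,d_M:\mathbb R\to\mathbb R$. Cells may be empty. Given prices $c_1,\ldots,c_M\ge0$, the cost of the code is

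$$\sum_x p(x)\left[r_{Q(x)}(x)+c_{Q(x)}\right],\qquad r_z(x)=\mathbb E\,(x-d_z(x+N))^2. \tag{1}$$

At fixed rate, all prices are zero. At variable rate, $c_z$ is a constant $\delta$ times the length of the $z$-th codeword, and (1) is the Lagrangian cost of [4]. A code is *optimal* if it minimizes (1) for the given prices. In particular, an encoder that is jointly optimal with a prefix code is optimal for the prices of that prefix code.

For a nonempty set $S$ of letters, put

$$w_S=\sum_{x\in S}p(x)f_x,\qquad d_S(y)=\frac{\sum_{x\in S}x\,p(x)f_x(y)}{w_S(y)}=y+\frac{w_S'(y)}{w_S(y)}. \tag{2}$$

Thus $d_S$ is the conditional mean, and its derivative is the conditional variance. Let $\Phi(S)$ be the weighted distortion of the letters of $S$ under $d_S$. Completing the square gives, for every $d$,

$$\sum_{x\in S}p(x)\,\mathbb E\,(x-d(x+N))^2=\Phi(S)+\int w_S\,(d-d_S)^2 . \tag{3}$$

For disjoint $S$ and $S'$, it follows that

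$$\Phi(S\cup S')=\Phi(S)+\Phi(S')+\Gamma(S,S'),\qquad \Gamma(S,S')=\int\frac{w_Sw_{S'}}{w_S+w_{S'}}(d_S-d_{S'})^2. \tag{4}$$

Unless stated otherwise, each cell is decoded by its conditional mean, so we may speak of the cost of an encoder.

### 2.2 Definition of the number of alternations

List the letters of two cells in increasing order. An *alternation* is a pair of neighbors in this list that belong to different cells. Let $\mathrm{alt}(Q)$ be the largest number of alternations over all pairs of cells.

We have $\mathrm{alt}(Q)\le1$ exactly when every cell consists of consecutive letters, and we then call $Q$ an *interval encoder*. In general, the letters can be divided into at most

$$1+\binom M2\mathrm{alt}(Q) \tag{5}$$

intervals on each of which $Q$ is constant.

### 2.3 Two cells of an optimal code

Fix two nonempty cells of an optimal code and rename them $S_0$ and $S_1$. Let $X_z$ be a random letter of $S_z$, drawn proportionally to $p$. Define

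$$\bar x_z=\mathbb EX_z,\qquad m_z=\mathbb E|X_z-\bar x_z|,\qquad \kappa=c_1-c_0,$$

$$\Delta=d_1-d_0,\qquad g=r_0-r_1,\qquad \eta(x)=\left(\mathbb E\,\Delta(x+N)^2\right)^{1/2}.$$

Put $D_z=\mathbb E\,\eta(X_z)^2$ and $D=D_0+D_1$. No letter gains by changing its cell, so

$$g\le\kappa\ \text{ on } S_0,\qquad g\ge\kappa\ \text{ on } S_1. \tag{6}$$

By (3),

$$\mathbb E\,g(X_0)=-D_0,\qquad \mathbb E\,g(X_1)=D_1. \tag{7}$$

**Lemma 1.** *If $g'$ has $Z$ zeros in an interval $U$, then the letters of $S_0$ and $S_1$ in $U$ have at most $2Z+1$ alternations.*

**Proof.** Given $k$ alternations, choose letters $u_0<\cdots<u_k$ that lie in the two cells alternately. By (6), $g$ attains its maximum or its minimum over $[u_{2i},u_{2i+2}]$ at an interior point. Hence $Z\ge\lfloor k/2\rfloor$. ∎

The next lemma shows that two decoding functions can be close only if both cells are concentrated.

**Lemma 2.** $\;e^{-A^2/4}(m_0^2+m_1^2)\le D$.

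**Proof.** We prove that $e^{-A^2/4}m_0^2\le D_0+\kappa$. By symmetry, $e^{-A^2/4}m_1^2\le D_1-\kappa$, and adding the two gives the lemma.

If $S_0$ is a single letter, the claim follows from (6) and (7). Otherwise, split $S_0$ into $S_-=\{x\in S_0:x\le\bar x_0\}$ and $S_+=S_0\setminus S_-$. Let $P$ be the total weight of $S_0$.

Consider two competing codes. The first moves $S_-$ to cell 1, keeps $d_1$, and decodes cell 0 by $d_{S_+}$. The second does the same with $S_-$ and $S_+$ interchanged. By (3) and (4), the two changes in cost add up to $P(D_0+\kappa)-\Gamma(S_+,S_-)$. Each change is nonnegative, so

$$\Gamma(S_+,S_-)\le P(D_0+\kappa).$$

Let $a_\pm=\sum_{x\in S_\pm}p(x)|x-\bar x_0|f_x$. Then $d_{S_+}-d_{S_-}=a_+/w_{S_+}+a_-/w_{S_-}$, and the inequality $(s+t)^2\ge4st$ gives

$$\Gamma(S_+,S_-)\ge4\int\frac{a_+a_-}{w_{S_0}}.$$

For any two letters, the Cauchy-Schwarz inequality gives

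$$\int\frac{f_xf_{x'}}{w_{S_0}}\ge\frac1P\left(\int\sqrt{f_xf_{x'}}\right)^2=\frac{e^{-(x-x')^2/4}}{P}.$$

Both sums $\sum_{x\in S_\pm}p(x)|x-\bar x_0|$ equal $Pm_0/2$. Therefore $\Gamma(S_+,S_-)\ge Pm_0^2e^{-A^2/4}$, which proves the claim. ∎

## 3 Optimality of interval encoders for weak side information

**Theorem 1.** *If $A\le1/2$, then for every source, every $M$ and all prices, every optimal encoder is an interval encoder. If $A\ge2$, there is a sequence for which no interval encoder is optimal at fixed rate with $M=2$.*

**Proof of Theorem 1.** Let $A\le 1/2$ and take two cells as in Subsection 2.3. By Lemma 1, it suffices to show that $g'$ has no zero in $[0,A]$.

We first bound the conditional variance $v_z=d_z'$. Put $u=X_z-\bar x_z$ and $L_u(y)=\exp\{u(y-\bar x_z)-u^2/2\}$. A variance is at most the second moment about any point, so

$$0\le v_z(y)\le\frac{\mathbb E[u^2L_u(y)]}{\mathbb E[L_u(y)]}.$$

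By Jensen's inequality, the denominator is at least $e^{-\mathbb Eu^2/2}\ge e^{-A^2/8}$. For fixed $u$ and $x\in[0,A]$, the $L^2$ norm of $L_u(x+N)$ is $\exp\{u(x-\bar x_z)+u^2/2\}\le e^{3A^2/2}$. Also, $\mathbb Eu^2=\mathbb E[u(X_z-A/2)]\le Am_z/2$. Minkowski's inequality now gives

$$\left(\mathbb E\,v_z(x+N)^2\right)^{1/2}\le\frac A2e^{13A^2/8}m_z\le\frac25m_z,\qquad x\in[0,A]. \tag{8}$$

Let $h(x)=\mathbb E\,\Delta(x+N)$ and $H=\max_{[0,A]}|h|$. The Gaussian Poincaré inequality states that $\mathrm{Var}\,F(N)\le\mathbb EF'(N)^2$. Since $(\Delta')^2\le v_0^2+v_1^2$, it yields

$$\eta(x)^2\le H^2+\tfrac4{25}(m_0^2+m_1^2).$$

Combining this with Lemma 2, we get

$$\tfrac{15}{16}(m_0^2+m_1^2)\le D\le2H^2+\tfrac8{25}(m_0^2+m_1^2).$$

Hence $m_0,m_1\le2H$. Moreover $H>0$, for otherwise both cells would be single letters and $\Delta$ would be a nonzero constant.

Put $V=4H/5$. By (8), $0\le\mathbb E\,v_z(x+N)\le V$ on $[0,A]$, and so $|h'|\le V$ there. After interchanging the cells if necessary, $h$ takes the value $H$. Thus $h\ge H-AV$ on $[0,A]$.

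With $d_z$ and $v_z$ evaluated at $x+N$, we have $r_z'(x)=2\,\mathbb E[(x-d_z)(1-v_z)]$. Since $0\le d_z\le A$,

$$\begin{aligned}\tfrac12g'(x)&=h(x)+\mathbb E[(x-d_1)v_1]-\mathbb E[(x-d_0)v_0]\\&\ge H-AV-(A-x)V-xV\\&=H-2AV\ \ge\ H/5\ >\ 0.\end{aligned}$$

This proves the first statement.

For the second, let the letters $0,1,2$ occur $1,k,1$ times. The encoder with cells $\{0,2\}$ and $\{1\}$ costs $\Phi(\{0,2\})$, which does not depend on $k$. This cost is less than 1, because the decoder $(y+1)/2$ attains 1 and is not the conditional mean. Every interval encoder joins the middle letter to an outer one. By (4), it costs at least $\int kf_0f_1/(f_0+kf_1)$, which tends to 1 as $k\to\infty$. ∎

**Remark.** We do not determine the exact value of $A$, between $1/2$ and $2$, at which interval encoders cease to suffice.

## 4 An upper bound for side information of any strength

**Theorem 2.** *For every source in $[0,A]$, every $M$ and all prices, every optimal encoder $Q$ satisfies*

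$$\mathrm{alt}(Q)\le C(1+A^2). \tag{9}$$

*If the source is a sequence of length at most $n$, where $n\ge2$, then also*

$$\mathrm{alt}(Q)\le C\left(1+A\sqrt{\log n}\right). \tag{10}$$

We keep the notation of Subsection 2.3. For both bounds, we find a point at which $g'$ is not too small compared with $\eta$, and then count zeros.

### 4.1 Arbitrary weights

**Lemma 3.** *Let $U\subseteq[0,A]$ be an interval of length at most $\lambda$, where $\lambda\ge1$. Suppose that $x,\xi\in U$ satisfy $g'(\xi)\ne0$ and $\eta(x)\le B|g'(\xi)|$. Then $g'$ has at most $\log_2[(8+2A)e^{8\lambda^2}B]$ zeros in $U$.*

**Proof.** The formula

$$g(\zeta)=\int\Delta(y)\,\big(2\zeta-d_0(y)-d_1(y)\big)\,\varphi(y-\zeta)\,dy$$

extends $g$ to an entire function. A Gaussian integration gives $\int|\varphi(y-\zeta)|^2/f_x(y)\,dy=e^{|\zeta-x|^2}$. By the Cauchy-Schwarz inequality,

$$|g(\zeta)|\le(8\lambda+2A)e^{8\lambda^2}\eta(x)\qquad\text{for }|\zeta-x|\le4\lambda.$$

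Cauchy's estimate, on circles of radius $\lambda$, then gives

$$|g'(\zeta)|\le(8+2A)e^{8\lambda^2}B\,|g'(\xi)|\qquad\text{for }|\zeta-\xi|\le2\lambda.$$

By Jensen's formula, an entire function $F$ with $F(\xi)\ne0$ has at most $\log_2\big(\max_{|\zeta-\xi|\le2\lambda}|F(\zeta)|/|F(\xi)|\big)$ zeros within distance $\lambda$ of $\xi$. Take $F=g'$. ∎

**Proof of (9).** By enlarging the range, we may assume $A\ge1$. Let

$$W=|\bar x_1-\bar x_0|+m_0+m_1 .$$

This is positive because the cells are disjoint.

For $y\in[0,1]$ and every letter $x$, we have $\varphi(A)\le f_x(y)\le\varphi(0)$. It follows that $|d_z(y)-\bar x_z|\le e^{A^2/2}m_z$ on $[0,1]$, and that $D\ge\varphi(A)\int_0^1\Delta^2$. Choose $y\in[0,1]$ with $\Delta(y)^2\le D/\varphi(A)$. Then Lemma 2 gives

$$W\le|\Delta(y)|+(1+e^{A^2/2})(m_0+m_1)\le e^{CA^2}\sqrt D .$$

In particular, $D>0$. On the other hand, (7) gives

$$D=\mathbb E[g(X_1)-g(X_0)]\le W\max_{[0,A]}|g'|.$$

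So some $\xi\in[0,A]$ has $|g'(\xi)|\ge e^{-CA^2}\sqrt D$. Since $D_0$ is an average of $\eta^2$, some letter $x$ has $\eta(x)\le\sqrt D$. Apply Lemma 3 with $U=[0,A]$, $\lambda=A$ and $B=e^{CA^2}$, and then Lemma 1. ∎

### 4.2 Sequences of bounded length

In a sequence of length at most $n$, every letter has a noticeable effect on the decoder. This strengthens (6).

**Lemma 4.** *Suppose that all weights are at least 1 and their sum is at most $n$. Then every $x\in S_0\cup S_1$ satisfies*

$$r_0(x)+r_1(x)\le3n(1+2A^2)\,|g(x)-\kappa|.$$

**Proof.** By symmetry, let $x\in S_0$. Write $w$ and $d$ for the functions (2) of $S_0\cup S_1$, and put

$$\rho=\frac{p(x)f_x}{w},\qquad F=(x-d_0)^2+(x-d_1)^2 .$$

Moving $x$ to cell 1, with the decoders unchanged, adds $p(x)(\kappa-g(x))$ to the cost.

After this move, adding $t$ to $d_1(y)$ changes the integrand of the cost at $y$ by at most $wt^2-2t\,p(x)f_x\,(x-d_1)$. Subtracting $t$ from $d_0(y)$ changes it by at most $wt^2-2t\,p(x)f_x\,(x-d_0)$. Choose $t=\rho(x-d_1)$ in the first case and $t=\rho(x-d_0)$ in the second. The total saving is at least $p(x)\int\rho f_xF$. By optimality,

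$$|g(x)-\kappa|\ge\int\rho f_xF. \tag{11}$$

It remains to remove the factor $\rho$. We have $\rho(x)\ge1/n$, and (2) gives $(\log\rho)'=x-d$. Let $J$ be the component of $\{y:\rho(y)>1/(3n)\}$ that contains $x$.

If $J$ has a finite right endpoint $x+t$, then $\int_x^{x+t}(d-x)\,dy\ge\log3>1$. By the Cauchy-Schwarz inequality,

$$\int_x^{x+t}f_x\,(d-x)^2\,dy\ge\frac{\varphi(t)}t\ge\Pr\{N>t\}.$$

The same argument applies to a finite left endpoint. Since $d$ lies between $d_0$ and $d_1$, we have $(d-x)^2\le F$. Hence $\Pr\{x+N\notin J\}\le\int_Jf_xF$. Using $F\le2A^2$, we obtain

$$r_0(x)+r_1(x)=\int f_xF\le(1+2A^2)\int_Jf_xF\le3n(1+2A^2)\int\rho f_xF.$$

Together with (11), this proves the lemma. ∎

**Proof of (10).** Put $\lambda=\sqrt{\log n}$. If $A<\lambda$, then (10) follows from (9). If $n=2$ or $A>n$, it follows from $\mathrm{alt}(Q)\le n-1$. So assume $n\ge3$ and $\lambda\le A\le n$.

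Divide $[0,A]$ into at most $2A/\lambda$ intervals of length at most $\lambda$. Suppose that one of them, $U$, contains letters $x\in S_0$ and $x'\in S_1$. Let $R$ be the larger of the values of $r_0+r_1$ at $x$ and at $x'$. Then

$$2R\ge r_0(x)+r_0(x')\ge\tfrac12(x-x')^2\int\min\{f_x,f_{x'}\}\ge n^{-C}(x-x')^2 .$$

Thus $R>0$ and $|x-x'|\le n^C\sqrt R$. By (6) and Lemma 4, $g(x')-g(x)\ge n^{-C}R$. The mean value theorem gives $\xi\in U$ with $|g'(\xi)|\ge n^{-C}\sqrt R$. Also, $\eta(x)^2\le2(r_0(x)+r_1(x))\le2R$.

Lemma 3 therefore applies with $B=n^C$, and by Lemma 1 there are at most $C\log n$ alternations inside $U$. The passages from one interval to a later one add at most one alternation per interval. The total is at most $C(A/\lambda)\log n=CA\sqrt{\log n}$. ∎

## 5 A matching lower bound

**Theorem 3.** *For every $A>0$ and every integer $n\ge\max\{2,A^2\}$, there is a sequence in $[0,A]$, of length at most $n$, for which every optimal fixed-rate encoder $Q$ with $M=2$ satisfies*

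$$\mathrm{alt}(Q)\ge c\left(1+A\min\{A,\sqrt{\log n}\}\right).$$

We first build a source whose optimal encoder can be identified exactly, and for which $g$ oscillates rapidly in a region that contains no letters. Very light letters placed in that region must follow the sign of $g$. We then repeat the construction along the line.

In this section $M=2$ and the prices are zero. Encoders that differ only in the names of the cells are identified. The parameter $T$ is larger than a suitable absolute constant $T_0$, and asymptotic notation refers to $T\to\infty$. We center the construction at the origin and translate it at the end.

### 5.1 Definition of the basic source

Put

$$b=10T,\qquad\omega=T/7,\qquad\tau=2\pi/\omega,\qquad q=e^{-\omega^2/2}=e^{-T^2/98}.$$

The left half of the source consists of:

1. an *outer anchor* at $-15T-1$, of weight 1;
2. an *inner anchor* at $-15T$, of weight 1;
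3. a *comb* of letters $u-b$, for $u\in\tau\mathbb Z$ with $|u|\le T$, of weights $\tau e^{-40T^2-bu}$.

The right half is its mirror image. All letters lie in $[-16T,16T]$. Each comb letter has weight at least $\tau e^{-50T^2}$, and each comb has total weight at most $3Te^{-30T^2}$.

For the left comb, completing the square gives

$$w_{\rm comb}(y)=e^{-90T^2-by}\,\theta_T(y),\qquad\theta_T(y)=\tau\sum_{u\in\tau\mathbb Z,\ |u|\le T}\varphi(y-u). \tag{12}$$

By Poisson summation, the untruncated sum is

$$\theta(y)=\tau\sum_{u\in\tau\mathbb Z}\varphi(y-u)=1+2\sum_{k\ge1}q^{k^2}\cos k\omega y. \tag{13}$$

Hence $\theta_T\le\theta\le2$ everywhere. For $|y|\le T/2$, both $\theta-\theta_T$ and its derivative are $O(e^{-T^2/8})$, and in particular $\theta_T\ge1/2$ there.

Let $I_L$ consist of the left inner anchor and the left comb, and let $O_L$ consist of the left outer anchor. Define $I_R$ and $O_R$ likewise. Let $Q^*$ be the encoder with cells $S_0=I_L\cup O_R$ and $S_1=I_R\cup O_L$.

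**Lemma 5.** *Every encoder other than $Q^*$ costs at least $e^{-91T^2}$ more than $Q^*$.*

**Proof.** The cost of $Q^*$ tends to zero. To see this, decode each cell to its left anchor when $y<0$ and to its right anchor otherwise. By (4), an encoder that joins two adjacent anchors costs at least the positive constant $\int f_0f_1/(f_0+f_1)$. It therefore suffices to consider encoders in which each cell has one left anchor and one right anchor.

For $y\in[-12T,-8T]$, the left anchor of a cell $S$ contributes at least $\varphi(7T+1)\ge e^{-25T^2}$ to $w_S(y)$. All its other letters together contribute at most $6Te^{-30T^2}+\varphi(23T)$. So $d_S(y)$ is within $O(e^{-4T^2})$ of that anchor.

Consequently, for a left comb letter $x$, the value $r_z(x)$ is the squared distance from $x$ to the left anchor of cell $z$, up to a uniform $o(1)$. If $x$ is in the cell of the outer anchor, moving it to the other cell saves at least $p(x)\ge\tau e^{-50T^2}$. The same holds on the right. Repeating such moves leads either to $Q^*$ or to the encoder $Q'$ with cells $I_L\cup I_R$ and $O_L\cup O_R$.

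It remains to compare these two. By (4) and symmetry, the cost of $Q'$ exceeds that of $Q^*$ by at least $\Gamma(I_L,I_R)-2\Gamma(I_L,O_R)$. In both terms, the two conditional means differ by between $18T$ and $32T$. We also use

$$\tfrac12\min\{w,w'\}\le\frac{ww'}{w+w'}\le\min\{w,w'\}.$$

Integrating over $|y|\le1$ and using (12), we get $\Gamma(I_L,I_R)\ge e^{-90T^2-10T}$. On the other hand,

$$\begin{aligned}\Gamma(I_L,O_R)&\le(32T)^2\left(\int_{-\infty}^Tw_{O_R}+\int_T^\infty w_{I_L}\right)\\&\le(32T)^2\left(e^{-98T^2}+e^{-128T^2}+e^{-100T^2}\right)\le e^{-97T^2}.\end{aligned}$$

So $Q'$ costs at least $e^{-91T^2}$ more than $Q^*$. ∎

**Lemma 6.** *For the encoder $Q^*$, uniformly in $|x|\le T/4$,*

$$g(x)=8b\omega q^2\,(\sin\omega x+o(1)).$$

**Proof.** For $|y|\le T/2$, the comb contributes at least $\frac12e^{-95T^2}$ to $w_{S_0}(y)$, and the two anchors contribute at most $e^{-105T^2}$. Put $\psi=\theta'/\theta$, which is odd and bounded by 1. By (2) and (12),

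$$d_0(y)=y-b+\psi(y)+O(e^{-T^2/8}),\qquad|y|\le T/2 .$$

For $|x|\le T/4$, this gives

$$r_0(x)=\mathbb E\,(b-N-\psi(x+N))^2+O(e^{-T^2/40}),$$

since the event $|N|>T/4$ contributes $O(T^2e^{-T^2/32})$ to each of the two expectations.

By symmetry, $r_1(x)=r_0(-x)$. Replacing $N$ by $-N$ shows that $r_1(x)=\mathbb E\,(b+N+\psi(x+N))^2+O(e^{-T^2/40})$. Subtracting, we get

$$g(x)=-4b\,\mathbb E\,\psi(x+N)+O(e^{-T^2/40}). \tag{14}$$

By (13), $\log\theta(y)=2q\cos\omega y+O(q^2)$ uniformly in $y$. Its Fourier cosine coefficients therefore satisfy $a_1=2q+O(q^2)$, and $a_k=O(q^2)$ uniformly in $k\ge2$. Gaussian smoothing multiplies $a_k$ by $q^{k^2}$. Differentiating the smoothed series gives

$$\mathbb E\,\psi(x+N)=-\omega\sum_{k\ge1}k\,a_kq^{k^2}\sin k\omega x=-2\omega q^2(\sin\omega x+O(q)).$$

Since $q^2=e^{-T^2/49}$, the error term in (14) is $o(q^2)$. ∎

### 5.2 Forcing the alternations

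Add to the basic source the *probe* letters $\xi_j=(j+\frac12)\pi/\omega$, for all integers $j$ with $|\xi_j|\le T/4$. Give each of them weight $\varepsilon=e^{-300T^2}$. There are $T^2/(14\pi)+O(1)$ probes. The *extended source* has at most $T^2$ letters and total weight at most 5.

**Lemma 7.** *Every encoder of the extended source whose cost is within $e^{-301T^2}$ of the optimum has at least $T^2/50$ alternations.*

**Proof.** Let $L^*$, $d_z$ and $r_z$ denote the cost, decoders and distortion functions of $Q^*$ on the basic source. The optimum for the extended source is at most $L^*+\varepsilon T^2(32T)^2$. Adding letters cannot reduce a cost. By Lemma 5, an encoder $Q$ as in the statement must therefore agree with $Q^*$ on the basic source.

Let $S_z'\supseteq S_z$ be the cells of any such extension of $Q^*$. By (3), its cost is

$$L^*+\varepsilon\sum_jr_{Q(\xi_j)}(\xi_j)-\sum_{z=0,1}\int\frac{\varepsilon^2}{w_{S'_z}}\Big(\sum_{j:\,Q(\xi_j)=z}f_{\xi_j}\,(\xi_j-d_z)\Big)^2 .$$

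Each cell contains an anchor $a$ within $16T$ of every probe. Thus $w_{S_z'}\ge f_a$, and $\int f_{\xi_j}^2/f_a=e^{(\xi_j-a)^2}\le e^{256T^2}$. The subtracted sum therefore lies between 0 and $\varepsilon^2e^{257T^2}=\varepsilon e^{-43T^2}$.

Lemma 6 gives $(-1)^jg(\xi_j)\ge q^2$. Consider the extension that puts the even probes in cell 1 and the odd probes in cell 0. Every other extension costs more than this one by at least

$$\varepsilon\left(q^2-e^{-43T^2}\right)>e^{-301T^2}.$$

Hence $Q$ alternates between every two consecutive probes. ∎

**Proof of Theorem 3.** Let

$$T=\min\left\{A/100,\ \sqrt{(\log n)/800}\right\}.$$

If $T\le T_0$, then $A$ is bounded by an absolute constant, because $A\le\sqrt n$. In that case the sequence $(0,A)$, whose optimal encoder has one alternation, suffices.

Otherwise, let $k=\lfloor A/(100T)\rfloor\ge1$. Place $k$ copies of the extended source in $[0,A]$, centered at the points $(i-\frac12)100T$, $1\le i\le k$. Put $\nu=n/(5k)$, and let a letter of weight $p$ occur $\lfloor\nu p\rfloor$ times. The resulting sequence has length at most $n$. Since $k\le A\le\sqrt n$, we have $\nu\ge e^{400T^2}/5$, so every letter occurs.

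Divide all costs by $\nu$. For an encoder $Q$, let $\Lambda_i(Q)$ be the cost of its restriction to copy $i$, taken alone and with the unrounded weights. Rounding changes this cost by at most $T^2(32T)^2/\nu\le e^{-390T^2}$.

By (4), the cost of $Q$ is at least the sum of the costs of its restrictions to the rounded copies. For a bound in the other direction, use the decoder of the copy whose center is nearest to $y$, and output that center if the cell is empty in that copy. The correct copy is selected unless $|N|\ge34T$, and the error is always at most $2|N|+32T$. Wrong selections therefore add at most $ke^{-500T^2}$.

Consequently, the cost of every $Q$ is within $ke^{-380T^2}$ of $\sum_i\Lambda_i(Q)$. Let $\Lambda^*$ be the optimum for one extended source. An optimal $Q$ must satisfy

$$\sum_{i=1}^k\big(\Lambda_i(Q)-\Lambda^*\big)\le2ke^{-380T^2}.$$

The terms are nonnegative, so Lemma 7 applies to at least $k/2$ of the copies. Hence $\mathrm{alt}(Q)\ge kT^2/100\ge cAT$, which proves the theorem. ∎

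**Remark.** Theorem 3 concerns exact optimality. The distortion saved by the alternations of the probes is exponentially small in $T^2$.

## 6 Efficient implementation for the set of all scalar codes

We count an evaluation of the one-dimensional integral $\Phi(S)$, or of $d_S(y)$, as one operation.

### 6.1 Off-line design

**Corollary 1.** *For a source with $K$ letters in $[0,A]$ and $M\ge2$, a globally optimal fixed-rate code can be found in $(KM)^{CM^2(1+A^2)}$ operations. The same holds for a jointly optimal encoder and prefix code with at most $M$ codewords. If $A\le1/2$, then $O(MK^2)$ operations suffice at fixed rate.*

**Proof.** By (5) and (9), an optimal encoder has at most $s=CM^2(1+A^2)$ intervals. There are at most $(KM)^s$ such encoders, and we try them all. At variable rate, we attach to each one a Huffman code for the weights of its cells.

If $A\le1/2$, Theorem 1 reduces the fixed-rate problem to a shortest path with at most $M$ edges, as in [6] and in the graph of [4, Subsection 3.1]. An edge represents a set $S$ of consecutive letters and has length $\Phi(S)$. ∎

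### 6.2 An on-line scheme

Corollary 1 can be used on-line by known methods. We combine the lazy perturbed leader of Kalai and Vempala [13] with signalling of rare code changes in the manner of [5]. The new feature is the complexity at which the scheme competes with all encoders.

**Corollary 2.** *Let $\mathcal X\subset[0,A]$ have $K$ letters, and let $M\ge2$ and $n\ge3$. There is a zero-delay scheme of fixed rate $\log_2M$, randomized only at the encoder, with the following property. For every $x^n\in\mathcal X^n$, its expected distortion per symbol exceeds that of the best scalar code with $M$ cells by at most*

$$CA^2K\sqrt{\frac{\log n}{n}}.$$

*Each terminal uses $O(n+K)$ operations and at most $\sqrt n+K+1$ calls to the algorithm of Corollary 1.*

**Proof.** Put $l=\lceil\log_Mn\rceil$ and $G=\lceil\sqrt{n\log n}\,\rceil$. Divide time into blocks of length $l$, and let $n_t(x)$ count the occurrences of $x$ up to time $t$. The algorithm is as follows.

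1. The encoder draws independent offsets $U_x$, $x\in\mathcal X$, uniform modulo $G$. Let $\tilde n_t(x)$ be the least integer greater than $n_t(x)$ that is congruent to $U_x$. Let $\mathcal C_t$ be the optimal code for the weights $\tilde n_t$, with ties broken by a fixed rule.
2. The encoder draws an independent uniform *marker* from $\{1,\ldots,M\}^l$ and sends it in the first block.
3. Consider a later block that follows time $t$ and is not part of an announcement. If $\tilde n_t$ is the last announced vector, the encoder uses $\mathcal C_t$ in this block. Otherwise it sends the marker.
4. Whenever a block sent in step 3 equals the marker, intentionally or not, the next $2K$ blocks announce the vector $\tilde n$ held at the end of that block. They suffice because each entry is at most $n+G\le M^{2l}$.
5. The decoder always uses the code of the last announced vector. It outputs 0 before the first announcement and for empty cells.

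The vector $\tilde n_t$ changes at most $n/G+K$ times, which gives the stated complexity. The word that $\mathcal C_t$ would produce in a block is independent of the marker, so the expected number of accidental markers is at most $nM^{-l}\le1$. Markers and announcements therefore occupy at most $CKl(n/G+K)$ symbols on average. Each such symbol costs at most $A^2$.

At every other time $i$, the scheme uses $\mathcal C_t$, where $t$ is the last block boundary before $i$. For every $t$, the vector $\tilde n_t$ is distributed as $n_t+V$, with $V$ uniform on $\{1,\ldots,G\}^K$. The laws of $\tilde n_t$ and $\tilde n_i$ thus differ by at most $l/G$ in total variation. Replacing $\mathcal C_t$ by $\mathcal C_i$ at all times changes the expected distortion by at most $A^2nl/G$.

Now fix $V$ and encode each $x_i$ with the optimal code for $n_i+V$. By induction on $i$, the total distortion up to time $i$ is at most the optimal cost for the weights $n_i+V$. At $i=n$, this exceeds the optimal cost for $x^n$ by at most $A^2KG$.

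The total excess distortion is therefore at most

$$A^2\left[KG+\frac{nl}G+CKl\left(\frac nG+K\right)\right]\le CA^2\left(K\sqrt{n\log n}+K^2\log n\right).$$

If $K\sqrt{\log n/n}\le1$, the first term dominates. Otherwise the claim is immediate, since no symbol costs more than $A^2$. ∎

## References

[1] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, 1976.

[2] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inform. Theory*, 2001.

[3] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inform. Theory*, 2002.

[4] A. Reani and N. Merhav, "Efficient on-line schemes for encoding individual sequences with side information at the decoder," arXiv:0908.1510, 2009.

[5] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inform. Theory*, 2014.

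[6] D. Muresan and M. Effros, "Quantization as histogram segmentation: optimal scalar quantizer design in network systems," *IEEE Trans. Inform. Theory*, 2008.

[7] M. Effros and D. Muresan, "Codecell contiguity in optimal fixed-rate and entropy-constrained network scalar quantizers," *Proc. Data Compression Conference*, 2002.

[8] A. Reani and N. Merhav, "Data processing bounds for scalar lossy source codes with side information at the decoder," arXiv:1209.2066, 2012.

[9] A. Dytso, S. Yagli, H. V. Poor and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points," *IEEE Trans. Inform. Theory*, 2020.

[10] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[11] N. Kashyap and M. Krishnapur, "How many modes can a constrained Gaussian mixture have?" arXiv preprint, 2020.

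[12] M. Telgarsky and A. Vattani, "Hartigan's method: k-means clustering without Voronoi," *Proc. AISTATS*, 2010.

[13] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.*, 2005.
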